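# Outside the Local Region: The Polyak step size can beat line search under glocal smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is glocally smooth if it is $L$-smooth everywhere and $L_*$-smooth wherever its sub-optimality is at most $\delta$. Fox et al. (2026) use this assumption to compare step sizes, and their upper bounds put line optimization slightly ahead of the Polyak step size outside the local region. We study the worst-case number of iterates outside this region for $\mu$-strongly convex functions with initial sub-optimality at most $\Delta_0$, in unrestricted dimension and with $L\ge 10L_*$. For line optimization, the known bound $\frac L\mu\log\frac{\Delta_0}{\delta}$ is tight up to a constant when $\Delta_0\ge200\delta$, even if $L_*=\mu$. For the Polyak step size, the correct order is
$$\frac L\mu\log\Big(1+\sqrt{\frac{L_*\Delta_0}{L\delta}}\Big),$$
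provided that $K=L_*\Delta_0/(\mu\delta)$ is at least $\log^3(L/\mu)$. For bounded $\Delta_0/\delta$, this replaces $L$ by the geometric mean $\sqrt{LL_*}$. The lower bound applies even to starting points inside the local region. Some condition on $K$ is necessary: for fixed and sufficiently large $K$, the worst case is $(\log(L/\mu))^{\Theta(K)}$ as $L\to\infty$.

## 1 Comparing Step Sizes under Glocal Smoothness

Gradient descent minimizes $f:\mathbb R^d\to\mathbb R$ using the iteration $w_{t+1}=w_t-\eta_t\nabla f(w_t)$. Two classic choices of $\eta_t$ are line optimization (LO) and the Polyak step size,
$$\eta_t\in\arg\min_\eta f(w_t-\eta\nabla f(w_t)),\qquad\qquad \eta_t=\frac{f(w_t)-f_*}{\|\nabla f(w_t)\|^2},$$
where $f_*=f(w_*)$ is the minimum. Either method stays at $w_*$ if it reaches it. Fox et al. (2026) compare such rules under the following assumption.

**Definition 1.** A function $f$ is *glocally $(L,L_*,\delta)$-smooth* if $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$ and $L_*$-Lipschitz on the *local region* $\{w: f(w)-f_*\le\delta\}$.

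Throughout, $f$ is also $\mu$-strongly convex, $f(w_0)-f_*\le\Delta_0$, $\mu\le L_*\le L$, and $\epsilon\le\delta\le\Delta_0$. Logarithms are natural, and we write
$$\kappa=\frac L\mu,\qquad \kappa_*=\frac{L_*}\mu,\qquad K=\frac{L_*\Delta_0}{\mu\delta}.$$
Up to rounding, the complexities that Fox et al. give for accuracy $\epsilon$ are
$$\text{LO: }\ \kappa\log\frac{\Delta_0}\delta+\kappa_*\log\frac\delta\epsilon,\qquad\qquad \text{Polyak: }\ 4\kappa\log\frac{\kappa\Delta_0}\delta+4\kappa_*\log\frac{L_*\delta}{L\epsilon}.\tag{1}$$
Here we have used $\|w_0-w_*\|^2\le2\Delta_0/\mu$. The first terms pay for a global phase, and they dominate when $L$ is large. We ask how far they can be improved.

**Definition 2.** For a method $\mathcal A$, let $N_{\mathcal A}$ be the supremum of the number of indices $t\ge0$ with $f(w_t)-f_*>\delta$. The supremum is over all dimensions, functions, and starting points satisfying the assumptions above.

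Any guarantee that $f(w_T)-f_*\le\epsilon$ for all $T\ge T_0$ must have $T_0\ge N_{\mathcal A}$. The table summarizes our main results for $L\ge10L_*$.

| Method | Condition | $1+N_{\mathcal A}$ | Theorem |
|---|---|---|---|
| LO | $\Delta_0\ge200\delta$ | $\Theta\big(\kappa\log(\Delta_0/\delta)\big)$ | 1 |
| Polyak | $K\ge\log^3\kappa$ | $\Theta\big(\kappa\log(1+\sqrt{K/\kappa})\big)$ | 2, 3 |
| Polyak | $10^8\le K\le\sqrt{\log\kappa}$ | $(\log\kappa)^{\Theta(K)}$ | 4 |

In the worst case, LO gains nothing from a small $L_*$ until it reaches the local region (Section 3). The Polyak step size gains from it earlier (Section 4). The longer proofs are in the appendices, and we have not optimized constants.

## 2 What is Known about the Worst Case?

Under global smoothness, the worst case for LO is a zigzag on a two-dimensional quadratic (Akaike, 1959; de Klerk et al., 2017). The Polyak step size has a linear rate with constant $O(\kappa)$ (Polyak, 1969; Hazan and Kakade, 2019). He et al. (2025) show that this rate is tight, using a quadratic on which the step size stays constant. Quadratics have $L_*=L$, so these examples do not settle the glocal case. We adapt both zigzags, but our main construction is of a different kind.

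The Polyak step size also adapts to directional smoothness (Mishkin et al., 2024) and to the local curvature of a surrogate (Orabona and D'Orazio, 2025). Those guarantees use constants measured along the iterates. Ours use smoothness in a region that the iterates need not have visited.

The link is that the local region contains a ball. Inscribed balls are a standard tool for relaxation methods (Motzkin and Schoenberg, 1954; Goffin, 1980) and normalized subgradient methods (Shor, 1985; Grimmer, 2019). That argument shows that normalized steps of length $\sqrt{\delta/(2L_*)}$ reach the local region within $4K$ iterations; see (3) below. This requires knowing $\delta/L_*$. Our lower bounds therefore concern the standard step size rules, and are not bounds for all first-order methods.

Our main hard function is the Moreau envelope of a maximum of convex functions, a device familiar from smooth convex interpolation (Taylor et al., 2017). Its recursive pattern of long and short steps resembles the silver schedule of Altschuler and Parrilo (2025).

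## 3 The Global Phase of Line Search

Our first example covers three further methods considered by Fox et al.

- The *Armijo search* with constant $1/2$ accepts $\eta$ if $f(w-\eta\nabla f(w))\le f(w)-\frac\eta2\|\nabla f(w)\|^2$. Starting from the initial or the previous step size, it divides $\eta$ by $\beta\in(0,1)$ until the test fails, then multiplies by $\beta$ until it holds.
- *AdGD* (Malitsky and Mishchenko, 2020) uses $\eta_t=\min\big\{\sqrt{1+\theta_{t-1}/2}\,\eta_{t-1},\ \frac{\|w_t-w_{t-1}\|}{2\|\nabla f(w_t)-\nabla f(w_{t-1})\|}\big\}$, where $\theta_t=\eta_t/\eta_{t-1}$ and $\theta_0\ge0$.
- *NAG(1/L)* is Nesterov's method with step size $1/L$ and momentum $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

**Theorem 1.** Assume that $\kappa\ge10$ and $\Delta_0\ge72\delta$. Then for every $L_*\in[\mu,L]$,
$$N_{\rm LO}\ge\frac\kappa{10}\log\frac{\Delta_0}{72\delta},\qquad\qquad N_{\rm NAG(1/L)}\ge\frac{\sqrt\kappa}3\log\frac{\Delta_0}\delta .$$
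The first bound also holds for the Armijo search and for AdGD if the initial step size is $2/(L+2\mu)$. A single function on $\mathbb R^2$ gives all four bounds.

*Proof.* Let $b=6\sqrt{\delta/\mu}$ and $f(x)=\frac\mu2\|x\|^2+W(x)$, where
$$W(x)=\max_{|p_2|\le4p_1}\Big\{\langle p,x\rangle-bp_1-\frac{p_1^2}{2\mu}-\frac{p_2^2}{2(L-\mu)}\Big\}.$$
As the conjugate of a $\frac1{L-\mu}$-strongly convex function, $W$ is convex and $(L-\mu)$-smooth. It is non-negative and vanishes when $x_1+4|x_2|\le b$. That set contains the ball of radius $\sqrt{2\delta/\mu}$, and hence the local region. Thus $f$ is $\mu$-strongly convex and glocally $(L,\mu,\delta)$-smooth, with $f_*=0$.

On the cone $\mathcal C=\{x:(L-\mu)|x_2|\le4\mu(x_1-b)\}$ the unconstrained maximizer $p$ is feasible, so
$$f(x)=\mu(x_1-b/2)^2+\tfrac L2x_2^2+9\delta>\delta .$$
Let $X=\sqrt{\Delta_0/(2\mu)}$, $\rho=\frac{\kappa-2}{\kappa+2}$, $\eta=\frac2{L+2\mu}$, and $\tau\in(0,1]$. The points
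$$w_t=\big(b/2+\rho^tX,\ 2\tau(-\rho)^tX/\kappa\big)$$
lie in $\mathcal C$ while $\rho^tX\ge b$. Since $\log(1/\rho)\le5/\kappa$, this covers all $t\le\frac\kappa{10}\log\frac{\Delta_0}{72\delta}$. We have $f(w_0)\le0.6\Delta_0+9\delta\le\Delta_0$. In this range of $t$,
$$g_t:=\nabla f(w_t)=2\mu X\rho^t\,(1,(-1)^t\tau),\qquad w_{t+1}=w_t-\eta g_t .$$
It remains to check that each rule selects $\eta$.

For LO, take $\tau=1$. Then $g_{t+1}\perp g_t$, so $\eta$ minimizes $f$ along the line. Since $f$ is quadratic on the segment, $f(w_{t+1})=f(w_t)-\frac\eta2\|g_t\|^2$. The Armijo test therefore accepts $\eta$ and rejects every larger step size.

For AdGD, take $\tau^2=\frac{1/4-(1-\rho)^2}{(1+\rho)^2-1/4}$, which lies in $(0,1)$ because $\rho\ge2/3$. Then $\|g_t-g_{t-1}\|=\frac12\|g_{t-1}\|$, so $\eta_t=\eta$ by induction.

For NAG(1/L), start instead at $w_0=(-\sqrt{2\Delta_0/\mu},0)$. Since $W$ vanishes on the negative first axis, the iterates are $w_t=(1+t/\sqrt\kappa)(1-1/\sqrt\kappa)^tw_0$. Hence $f(w_t)>e^{-3t/\sqrt\kappa}\Delta_0$ for $t\ge1$. ∎

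## 4 The Global Phase of the Polyak Step Size

### 4.1 Local Smoothness Helps from a Distance

**Theorem 2.** For all parameter values,
$$N_{\rm Polyak}\le16\kappa\log\Big(1+\frac14\sqrt{\frac K\kappa}\Big)\le4\,\frac{\sqrt{LL_*}}\mu\sqrt{\frac{\Delta_0}\delta}.$$
Further, $f(w_T)-f_*\le\epsilon$ for all $T\ge N_{\rm Polyak}+4\kappa_*\log(\kappa_*\delta/\epsilon)$.

*Proof.* Set $r=\sqrt{2\delta/L_*}$ and $R=\sqrt{2\Delta_0/\mu}=r\sqrt K$. Along a ray from $w_*$, we have $f(w_*+v)-f_*\le\frac{L_*}2\|v\|^2$ until the ray leaves the local region. It therefore cannot leave before distance $r$, and
$$f(w_*+v)-f_*\le\tfrac{L_*}2\|v\|^2\quad\text{whenever }\|v\|\le r.\tag{2}$$

Write $f_t=f(w_t)-f_*$, $D_t=\|w_t-w_*\|$, $u_t=\nabla f(w_t)/\|\nabla f(w_t)\|$, and $h_t=f_t/\|\nabla f(w_t)\|$. Then $w_{t+1}=w_t-h_tu_t$. Convexity gives $D_{t+1}^2\le D_t^2-h_t^2$, so $D_t\le D_0\le R$. Smoothness and strong convexity give $h_t^2\ge f_t/(2L)\ge D_t^2/(4\kappa)$.

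Call $t$ *outside* if $f_t>\delta$, and *inside* otherwise. If $t$ is outside, then by (2) the sub-optimality at $w_*+\frac r2u_t$ is at most $f_t/4$. The tangent plane at $w_t$ lies below $f$ at that point, which gives
$$\langle u_t,w_t-w_*\rangle\ge\frac r2+\frac34h_t,\qquad\text{and so}\qquad D_{t+1}^2\le D_t^2-rh_t-\frac12h_t^2.\tag{3}$$
It follows that
$$D_t-D_{t+1}\ge\frac{D_t^2-D_{t+1}^2}{2D_t}\ge\frac{D_t+4r\sqrt\kappa}{16\kappa}.$$
The quantity $D_t+4r\sqrt\kappa$ never increases, and each outside step multiplies it by at most $1-\frac1{16\kappa}$. It lies between $4r\sqrt\kappa$ and $R+4r\sqrt\kappa$, which proves the first claim.

Fox et al. (2026, Section 3.4) show that an LO step from a point $w$ in the local region decreases $f$ by at least $\|\nabla f(w)\|^2/(2L_*)$. For inside $t$ we thus have $\|\nabla f(w_t)\|^2\le2L_*f_t$, so
$$D_{t+1}^2\le\Big(1-\frac1{4\kappa_*}\Big)D_t^2.\tag{4}$$
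The first inside iterate has $D_t^2\le2\delta/\mu$. At least $4\kappa_*\log(\kappa_*\delta/\epsilon)$ of the first $T$ steps are inside, so $D_T^2\le2\epsilon/L_*$. Now apply (2). ∎

### 4.2 A Matching Lower Bound

**Theorem 3.** There are absolute constants $c,C>0$ such that, whenever $L\ge\max\{2L_*,10\mu\}$,
$$1+N_{\rm Polyak}\ \ge\ c\,\kappa\log\Big(1+\sqrt{\frac K\kappa}\Big)\exp\Big(-C\sqrt{\frac{\log^3\kappa}K}\Big).$$

The bound on $N_{\rm Polyak}$ in Theorem 2 is thus tight up to a constant factor when $K\ge\log^3\kappa$. It is tight up to a factor $\kappa^{o(1)}$ when $\kappa$ and $K/\log\kappa$ both tend to infinity.

We outline the argument here and give the proof in Appendices A–C. The difficult case is $K\ll\kappa$. To make (3) tight, most steps must be as short as smoothness allows. By (3), these short steps drift in a common direction. Convexity does not allow the drift to continue for long at a fixed function value, because the tangent plane at a new iterate would pass above the graph at an old one.

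We insert occasional long steps that turn the direction of drift. They are needed at every scale, which leads to three stages:

1. Recursively build a polygonal path whose edges are inward normals to the convex hull of its vertices.
2. Build a glocally smooth function whose gradients point along the edges of such a path.
3. Choose the gradient lengths so that the Polyak step size follows the path exactly.

### 4.3 Very Large Global Constants

Each scale of turning uses part of a budget of size $O(K)$. As a result, the growth in $\sqrt L$ cannot continue indefinitely for fixed $K$.

**Theorem 4.**

(a) For all parameter values, $N_{\rm Polyak}\le\big(49K\log_2^2(2\kappa K)\big)^{80K}$.

(b) If $K\ge10^8$ and $\log\kappa\ge K$, then $N_{\rm Polyak}\ge\big(2K^{-1}\log\kappa\big)^{K/10^8}$.

In particular, $N_{\rm Polyak}=(\log\kappa)^{\Theta(K)}$ when $10^8\le K\le\sqrt{\log\kappa}$.

Part (b) is proved in Appendix C and part (a) in Appendix D.

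### 4.4 Comparing the Polyak Step Size to Line Search and Acceleration

Suppose that $\log^3\kappa\le\kappa_*\le\kappa/10$ and that $\kappa$ is large. If $\Delta_0=200\delta$, then
$$N_{\rm LO}=\Theta(L/\mu),\qquad N_{\rm Polyak}=\Theta(\sqrt{LL_*}/\mu).$$
This reverses the order suggested by (1). If instead $\Delta_0=\delta$, then LO never leaves the local region, while $N_{\rm Polyak}$ is still $\Theta(\sqrt{LL_*}/\mu)$. Fox et al. observe that the Polyak step size can increase $f$, and this is the exact order of the resulting cost. Neither rule dominates the other.

Finally, fix $\mu$, $L_*$, and $\Delta_0\ge200\delta$, and let $L\to\infty$. The worst-case global phase is then of order $L$ for LO and at least of order $\sqrt L$ for NAG(1/L). It is polylogarithmic in $L$ for the Polyak step size.

## 5 Conclusion

For strongly convex functions and starting points well outside the local region, the two-phase analysis gives the right global term for LO. It can greatly overestimate this term for the Polyak step size, whose correct order we have identified when $K\ge\log^3\kappa$ and $L\ge10L_*$.

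For smaller $K$ our upper and lower bounds do not agree up to constant factors. Our recursive examples are also high-dimensional, so the worst case in a fixed dimension remains open. Our Armijo and AdGD bounds use one particular initial step size, and we do not know whether they hold for every initialization.

## Appendix Table of Contents

- Appendix A: Normal Chains
- Appendix B: From Chains to Glocally Smooth Functions
- Appendix C: Polyak Step Size Lower Bounds
- Appendix D: Polylogarithmic Upper Bound

## A Normal Chains

**Definition 3.** A *normal chain* consists of steps $z_0,\dots,z_{N-1}$ and a *guide* $v$ in a Euclidean space, such that $\langle v,z_t\rangle\ge\|z_t\|\ge1$ for every $t$, and
$$\sum_{i=j}^{t-1}\langle z_t,z_i\rangle\le0\quad(j<t),\qquad\qquad\sum_{i=t}^{j}\langle z_t,z_i\rangle\ge0\quad(j\ge t).$$
We call these the backward and forward sums, and write
$$\Gamma=\|v\|,\qquad\hat v=v/\Gamma,\qquad S=\sum_t\langle v,z_t\rangle,\qquad V=\sum_t\|z_t\|^2.$$

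Note that $\Gamma\ge1$ and $V\le S^2$. In terms of the vertices $p_t=-\sum_{i<t}z_i$, the two conditions say that $\langle z_t,p_t-p_j\rangle\ge0$ for all $t<N$ and $j\le N$. Expanding $\|p_{t+1}-p_j\|^2$ and using induction gives
$$\|p_t-p_j\|^2\le\sum_{j\le i<t}\|z_i\|^2\qquad(j\le t).\tag{5}$$

**Lemma 1 (Joining copies).** Take a normal chain with parameters $N,\Gamma,S,V$. Let $\theta\in(0,\pi/2)$, $\lambda_1,\dots,\lambda_b\ge1$, and $h_i=3^{i-1}h$ with $h\ge1$. Assume that
$$h_i\Gamma\sin\theta\ge S\sum_{l\le i}\lambda_l\qquad(i=1,\dots,b).\tag{6}$$
Then there is a normal chain with at least $bN$ steps and
$$\Gamma'^2=\Gamma^2(1+\tan^2\theta)+4,\qquad S'=S\sum_i\lambda_i+2\sum_ih_i,\qquad V'=V\sum_i\lambda_i^2+4\sum_ih_i^2.$$

*Proof.* Write $z_t=\alpha_t\hat v+z_t^\perp$ with $z_t^\perp\perp\hat v$. Then $\alpha_t>0$ and $A:=\sum_t\alpha_t=S/\Gamma$. Take orthonormal vectors $e,e',e'',e_1,\dots,e_b$, together with $b$ copies of $\hat v^\perp$ that are orthogonal to these vectors and to each other. Let $z_t^{\perp,i}$ be the image of $z_t^\perp$ in copy $i$, and define
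$$z_t^i=\lambda_i\big(\alpha_t(\cos\theta\,e-\sin\theta\,e_i)+z_t^{\perp,i}\big),\qquad k_i=h_i\big(e_i+e'+(-1)^i\sqrt2\,e''\big).$$
The block $(z_t^i)_t$ is a scaled isometric copy of the original steps. The new chain consists of $k_1$, block $1$, $k_2$, block $2$, and so on.

Its guide is $v'=\frac\Gamma{\cos\theta}e+2e'$. We have $\langle v',z_t^i\rangle=\lambda_i\langle v,z_t\rangle$ and $\langle v',k_i\rangle=2h_i=\|k_i\|$. This gives the guide condition and the three formulas.

For $l\ne i$, the remaining inner products are
$$\langle z_t^i,z_s^l\rangle=\lambda_i\lambda_l\alpha_t\alpha_s\cos^2\theta,\qquad\langle z_t^i,k_l\rangle=0,$$
$$\langle z_t^i,k_i\rangle=-\lambda_i\alpha_th_i\sin\theta,\qquad\langle k_i,k_l\rangle=h_ih_l\big(1+2(-1)^{i-l}\big).$$

*Sums for $z_t^i$.* Sums within block $i$ have the correct sign by assumption. A forward sum that leaves the block gains only non-negative terms. A backward sum that leaves the block includes $k_i$, so it gains at most $\lambda_i\alpha_t(A\sum_{l<i}\lambda_l-h_i\sin\theta)$. This is non-positive by (6).

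*Sums for $k_i$.* Going backward, only $k_{i-1},k_{i-2},\dots$ contribute. Their contributions are $-h_ih_{i-1},\,3h_ih_{i-2},\,-h_ih_{i-3},\dots$, which cancel in pairs with the negative term first.

Going forward, $k_i$ contributes $4h_i^2$. Block $i$ subtracts at most $\lambda_iAh_i\le h_i^2$, and $k_{i+1}$ subtracts $3h_i^2$. The remaining contributions $3h_ih_{i+2},\,-h_ih_{i+3},\dots$ cancel in pairs with the positive term first. ∎

We use this operation in two ways.

**Lemma 2 (Equal copies).** Let $n\ge1$ be an integer, $\Gamma_0\ge\sqrt n$, and $E=\exp(8n^{3/2}/\Gamma_0)$. There is a normal chain with
$$N\ge2^n,\qquad\Gamma^2\le101\,\Gamma_0^2,\qquad V\le81\cdot2^n+10^5\,(2^nE/\Gamma_0)^2.$$

*Proof.* Start with one unit step $z_0$ and a guide of norm $\Gamma_0$ with $\langle v,z_0\rangle=1$. For $k=n,n-1,\dots,1$, apply Lemma 1 with
$$b=2,\qquad\lambda_1=\lambda_2=1,\qquad\tan\theta=\frac1{m_k},\qquad h=h^{(k)}:=1+\frac{2m_kS}{\Gamma_0}.$$
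Here $m_k=\min\{k,\sqrt n\}$ and $S$ is its current value. Condition (6) holds because $\Gamma\ge\Gamma_0$ and $\sin\theta\ge1/(2m_k)$.

Since $\sum_km_k^{-2}<3$, the final guide has $\Gamma^2\le e^3(\Gamma_0^2+4n)\le101\Gamma_0^2$. Each round gives $S'=2S+8h^{(k)}$, so
$$S'+8\le2(1+8\sqrt n/\Gamma_0)(S+8).$$
Thus $S\le9\cdot2^{n-k}E$ at the start of round $k$, and $(h^{(k)})^2\le2+648k^24^{n-k}E^2/\Gamma_0^2$.

Finally, $V'=2V+40(h^{(k)})^2$, so the last chain has $V=2^n+20\sum_k2^k(h^{(k)})^2$. The claim follows from $\sum_{k\ge1}k^22^{-k}=6$. ∎

**Lemma 3 (Growing copies).** For all integers $b,m\ge1$, there is a normal chain with $N\ge b^m$, $\Gamma^2=1+5m$, and $V\le9^{(b+2)m}$.

*Proof.* Start with one unit step that is its own guide. Apply Lemma 1 a total of $m$ times, with $\lambda_i=3^{i-1}$, $h_i=3^iS$, and $\tan\theta=1/\Gamma$. Condition (6) holds because $\Gamma\sin\theta\ge1/\sqrt2$ and $\sum_{l\le i}\lambda_l\le3^i/2$. Each round adds $5$ to $\Gamma^2$ and multiplies $S$ by at most $3^{b+2}$. Now use $V\le S^2$. ∎

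## B From Chains to Glocally Smooth Functions

For a finite convex function $G$, let $\mathcal MG(x)=\min_y\{G(y)+2\|x-y\|^2\}$ be its Moreau envelope. We use the following standard consequences of $(\mathcal MG)^*=G^*+\frac18\|\cdot\|^2$.

- The function $\mathcal MG$ is convex and $4$-smooth.
- If $G$ is $a$-strongly convex (or $a$-smooth), then $\mathcal MG$ has the same property with constant $(1/a+1/4)^{-1}$.
- If $g\in\partial G(y)$, then $\nabla\mathcal MG(y+g/4)=g$ and $\mathcal MG(y+g/4)=G(y)+\|g\|^2/8$.

**Lemma 4 (Interpolation).** Take a normal chain and numbers $0<\nu\le L_*\le2$ and $0<\delta\le1/100$ such that
$$\nu V\le\frac1{30000},\qquad\frac{\Gamma^2\nu\delta}{L_*}\le\frac1{2500}.\tag{7}$$
Then there are points $x_0,\dots,x_N$ and numbers $s_0,\dots,s_{N-1}\in[0.99,1]$ with the following properties, where $d_t=x_t-x_{t+1}$.

(i) We have $\|d_t\|\ge2$, $\nu\|d_t\|^2\le1/4$, and $\nu\|x_0\|^2\le1/4$.

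(ii) For every choice of $\phi_t\in[s_t,2]$, there is a $\nu$-strongly convex and glocally $(4,L_*,\delta)$-smooth function $F$ with minimum $F(0)=0$ and
$$\nabla F(x_t)=\frac{\phi_t\,d_t}{\|d_t\|^2},\qquad F(x_t)=s_t+\frac{\phi_t^2}{8\|d_t\|^2}\qquad(t<N).$$
On the segment $[-x_0,0]$ it satisfies $F(x)=\frac\nu2\|x\|^2$ and $\nabla F(x)=\nu x$.

*Proof.* Define $\nu'$ and $L'$ by $1/\nu'=1/\nu-1/4$ and $1/L'=1/L_*-1/4$. Then $\nu\le\nu'\le2\nu$ and $L'\ge\max\{\nu',L_*\}$. Let $R_0=1/(120\sqrt{\nu'})$ and $r=\sqrt{2\delta/L_*}$. By (7),
$$1\le V\le R_0^2,\qquad r\le5R_0/\Gamma.$$

**1. The points.** Take orthonormal vectors $a_0,\dots,a_N,b_0,\dots,b_{N-1}$ that are orthogonal to the space of the chain, and set
$$x_t=40R_0\hat v+p_t+a_t+\sum_{i<t}39\|z_i\|b_i+\sum_{i\ge t}40\|z_i\|b_i.$$
Then $d_t=z_t+a_t-a_{t+1}+\|z_t\|b_t$, so $4\le\|d_t\|^2=2\|z_t\|^2+2\le4\|z_t\|^2$. By (5) we have $\|p_t\|\le R_0$, and hence
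$$\|x_t\|\le60R_0,\qquad\langle\hat v,x_t\rangle\ge39R_0,\qquad\langle\hat v,x_0\rangle=40R_0.$$
This proves (i). Adding the contributions of the three orthogonal parts of $d_t$ gives
$$\langle d_t,x_t-x_j\rangle\ge1\quad(j<t),\qquad\langle d_t,x_t-x_j\rangle\ge1+\|z_t\|^2=\tfrac12\|d_t\|^2\quad(j>t).\tag{8}$$
Let $U_t=\sum_{i<t}\|d_i\|^2\le4R_0^2$. As in (5), we have $\|x_t-x_j\|^2\le|U_t-U_j|$. Define $s_t=1-2\nu'U_t$, which lies in $[1-\frac1{1800},1]$.

**2. The supporting quadratics.** Given the $\phi_t$, define for $t<N$
$$g_t=\frac{\phi_td_t}{\|d_t\|^2},\qquad y_t=x_t-\frac{g_t}4,\qquad q_t(y)=s_t+\langle g_t,y-y_t\rangle+\frac{\nu'}2\|y-y_t\|^2.$$
Each $y_j$ is a convex combination of $x_j$ and $x_{j+1}$, with weight at least $7/8$ on $x_j$. Also $\langle d_t,x_t-y_t\rangle=\phi_t/4\le1/2$. Hence (8) gives
$$\langle g_t,y_t-y_j\rangle\ge0\quad(j<t),\qquad\langle g_t,y_t-y_j\rangle\ge\tfrac38\phi_t\quad(j>t).\tag{9}$$
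Since $\|g_t\|\le1$, for $j\ne t$ we have $\|y_t-y_j\|\le|U_t-U_j|^{1/2}+\frac12\le2|U_t-U_j|^{1/2}$. Thus $\frac{\nu'}2\|y_t-y_j\|^2\le|s_t-s_j|$.

For $j<t$, this and (9) give $q_t(y_j)\le s_j$. For $j>t$ they give $q_t(y_j)\le s_j+2(s_t-s_j)-\frac38\phi_t\le s_j$. Therefore
$$q_t(y_j)\le s_j=q_j(y_j)\quad\text{for all }t,j.\tag{10}$$

**3. The local model.** Let $P=\operatorname{conv}\{0,-x_0,y_0,\dots,y_{N-1}\}$ and
$$B(y)=\frac{\nu'}2\|y\|^2+\frac{L'-\nu'}2\operatorname{dist}(y,P)^2.$$
This function is $\nu'$-strongly convex and $L'$-smooth, and $B(y_j)\le1/8<s_j$. We claim that every $q_t$ is negative on
$$\mathcal E=\{y:B(y)\le\delta\}\cup[-x_0,0].$$

First we show that every $y\in\mathcal E$ has $\|y\|\le60R_0$ and can be written as
$$y=\theta\bar y-\theta'x_0+u,\qquad\bar y\in\operatorname{conv}\{y_j\},\quad0\le\theta\le\tfrac34,\quad\theta'\ge0,\quad\|u\|\le r.\tag{11}$$
This is clear on the segment. If $B(y)\le\delta$, then $\|y\|\le\sqrt{2\delta/\nu'}\le17R_0$. Since $\operatorname{dist}(y,P)\le\|y\|$, we also have $\frac{L'}2\operatorname{dist}(y,P)^2\le\delta$, so $\operatorname{dist}(y,P)\le r$.

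The projection of $y$ onto $P$ has the form $\theta\bar y-\theta'x_0$ with $\theta,\theta'\ge0$ and $\theta+\theta'\le1$. Its norm is at most $17R_0$ because $0\in P$. If $\theta>3/4$, its inner product with $\hat v$ would exceed $\frac34\cdot39R_0-\frac14\cdot40R_0>19R_0$. This proves (11).

Next, (8) and the guide condition give
$$\langle d_t,y_t\rangle\ge\langle d_t,x_0\rangle-\frac12\ge\frac{40R_0}\Gamma\|z_t\|+40\|z_t\|^2-\frac12\ge4r\|d_t\|+9\|d_t\|^2.$$
Thus $\langle g_t,y_t\rangle\ge4r\|g_t\|+9\phi_t$. By (9) we have $\langle g_t,\bar y\rangle\le\langle g_t,y_t\rangle$, and also $\langle g_t,x_0\rangle\ge0$. For $y\in\mathcal E$, it follows that
$$q_t(y)\le1-\tfrac14\langle g_t,y_t\rangle+r\|g_t\|+\tfrac{\nu'}2(120R_0)^2\le\tfrac32-\tfrac94\phi_t<0.$$

**4. Smoothing.** Let $G=\max\{B,q_0,\dots,q_{N-1}\}$ and $F=\mathcal MG$. Then $F$ is non-negative, $4$-smooth, and $\nu$-strongly convex. By (10), we have $G(y_t)=s_t$ and $g_t\in\partial G(y_t)$. This gives the stated value and gradient at $x_t$.

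On $\mathcal E$ we have $G=B$. For $x\in[-x_0,0]$, the point $y=4x/(4+\nu')$ lies in $\mathcal E\cap P$, so $G(y)=\frac{\nu'}2\|y\|^2$ and $\nu'y\in\partial G(y)$. This gives the stated formulas on the segment.

Finally, $F\ge\mathcal MB$ everywhere. If $F(x)\le\delta$, then the point $y$ attaining $\mathcal MB(x)$ has $B(y)\le\delta$. Hence $G(y)=B(y)$ and $F(x)=\mathcal MB(x)$. The gradients also agree at $x$, since $F-\mathcal MB$ is minimized there. As $\mathcal MB$ is $L_*$-smooth, $F$ is glocally $(4,L_*,\delta)$-smooth. ∎

**Proposition 1.** Assume that $L\ge2L_*$. If there is a normal chain with $N$ steps, $V\le10^{-9}\kappa$, and $\Gamma^2\le2\cdot10^{-7}K$, then $N_{\rm Polyak}\ge N$.

*Proof.* Rescaling $f$ and its argument preserves $\kappa$, $\kappa_*$, and $\Delta_0/\delta$, and maps Polyak trajectories to Polyak trajectories. We may thus take $L=4$ and normalize as follows.

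- *Case 1: $\Delta_0\ge200\delta$.* Take $\Delta_0=2$ and $\nu=\mu$. Then $\Gamma^2\nu\delta/L_*=2\Gamma^2/K$.
- *Case 2: $\Delta_0<200\delta$.* Take $\delta=1/100$ and $\nu=900\mu$. Since $\Gamma\ge1$, we have $\kappa_*\ge K/200\ge900$, so $\nu\le L_*$. Also $\Gamma^2\nu\delta/L_*=9\Gamma^2/\kappa_*\le1800\Gamma^2/K$.

In both cases $\nu V\le3600V/\kappa$, so (7) holds. Take $x_t$ and $s_t$ from Lemma 4. With one additional coordinate $\xi$, our objective is
$$f(\xi,x)=\tfrac\mu2\xi^2+F(x).$$
For any choice of the $\phi_t$, this function is $\mu$-strongly convex and glocally $(4,L_*,\delta)$-smooth, with $f_*=0$.

**Reaching $x_0$.** We first arrange for an iterate $(\xi_0,x_0)$ with $\mu\xi_0^2\le1/100$. In Case 1 we start at $(0,x_0)$, where $f\le9/8\le\Delta_0$.

In Case 2 we start at $(\xi,-\sigma x_0)$, with $\mu\xi^2=\delta$ and $\sigma\in[0,1/150]$. Put $\omega=\nu\sigma^2\|x_0\|^2\le\delta/900$. The initial value is $(\delta+\omega)/2\le\delta$, and the Polyak step size is
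$$\eta=\frac1{2\mu}\cdot\frac{\delta+\omega}{\delta+900\omega}\in\Big[\frac1{4\mu},\frac1{2\mu}\Big].$$
The next iterate is $\big((1-\eta\mu)\xi,\ \sigma(\eta\nu-1)x_0\big)$. The coefficient $\sigma(\eta\nu-1)$ is continuous in $\sigma$. It vanishes at $\sigma=0$ and is at least $224/150$ at $\sigma=1/150$, so we can make it equal to $1$. This choice does not depend on the $\phi_t$.

**Following the chain.** At $(\xi_t,x_t)$, the step size $\eta_t=\|d_t\|^2/\phi_t$ moves $x_t$ to $x_{t+1}$. It is the Polyak step size exactly when
$$\phi_t=s_t+\frac{\phi_t^2}{8\|d_t\|^2}+\mu\xi_t^2\Big(\frac12-\frac{\mu\|d_t\|^2}{\phi_t}\Big).$$
Suppose that $\mu\xi_t^2\le1/100$. By Lemma 4(i), the right side maps $[s_t,2]$ continuously into itself, so a solution exists. Moreover $\eta_t\mu<1/2$, so $\xi_{t+1}=(1-\eta_t\mu)\xi_t$ satisfies the same bound as $\xi_t$.

Choose $\phi_0,\dots,\phi_{N-1}$ recursively in this way, and then take $F$ from Lemma 4(ii). The method visits the $N$ points $(\xi_t,x_t)$ with $t<N$, and each has $f\ge0.99>\delta$. ∎

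## C Polyak Step Size Lower Bounds

*Proof of Theorem 3.* Write $\ell=\log\kappa$.

**The case $K\le\kappa$.** Let $c_0=10^{-13}$, $C=10^7$, and
$$X=c_0\sqrt{\kappa K}\exp\big(-C\sqrt{\ell^3/K}\big).$$
Since $\sqrt{\kappa K}\ge\kappa\log(1+\sqrt{K/\kappa})$, it suffices to show that $1+N_{\rm Polyak}\ge X$. We may assume that $X\ge1$. Then $C\sqrt{\ell^3/K}\le\ell$, that is, $K\ge C^2\ell$.

Choose $n\ge1$ with $X<2^n\le2X$, and set $\Gamma_0=10^{-5}\sqrt K$. Since $2^n\le2c_0\kappa$, we have $n\le2\ell\le\Gamma_0^2$. Lemma 2 therefore applies, with $E\le\exp(C\sqrt{\ell^3/K})$. It gives a chain with more than $X$ steps, $\Gamma^2\le2\cdot10^{-7}K$, and
$$V\le162c_0\kappa+4\cdot10^{15}c_0^2\kappa\le10^{-9}\kappa.$$
Proposition 1 completes this case.

**The case $K>\kappa$.** Decreasing $\Delta_0$ to $\delta L/L_*$ makes $K=\kappa$ and cannot increase $N_{\rm Polyak}$. As $\ell^3/\kappa$ is bounded, the first case gives $1+N_{\rm Polyak}\ge c_1\kappa$ for an absolute constant $c_1>0$. This suffices when $K\le64^2\kappa$. For larger $K$ it suffices to prove
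$$N_{\rm Polyak}\ge\frac\kappa{10}\log\frac K{64\kappa}.\tag{12}$$

We flatten the quadratic example of He et al. (2025) near its minimizer. Let $r=\sqrt{2\delta/L_*}$ and $M=L/2$. Let $\chi$ be the even function with $\chi(0)=0$ whose derivative at $s\ge0$ is
$$0\ \text{ on }[0,r],\qquad2(s-r)\ \text{ on }[r,3r],\qquad4r\ \text{ on }[3r,4r],\qquad s\ \text{ on }[4r,\infty).$$
Then $\chi$ is convex and $2$-smooth, and $\chi(s)=s^2/2$ for $|s|\ge4r$. The function
$$f(x)=\tfrac\mu2x_1^2+\tfrac{L_*}2x_2^2+(M-L_*)\chi(x_2)$$
is $\mu$-strongly convex and glocally $(L,L_*,\delta)$-smooth. It equals $q(x)=\frac\mu2x_1^2+\frac M2x_2^2$ when $|x_2|\ge4r$.

Start at a point with $q=\Delta_0$ and $(M-3\mu)\mu x_1^2=(3M-\mu)Mx_2^2$. At such a point the Polyak step size for $q$ is $2/(M+\mu)$. The step multiplies the coordinates by $\rho$ and $-\rho$, where $\rho=\frac{\kappa-2}{\kappa+2}$, so it preserves this relation.

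Since $M\ge5\mu$, the relation implies $x_2^2\ge q(x)/(2L)$. The trajectories for $f$ and $q$ therefore agree while $\rho^{2t}\Delta_0\ge64L\delta/L_*$, and these iterates are outside the local region. Using $\log(1/\rho)\le5/\kappa$ gives (12). ∎

*Proof of Theorem 4(b).* We have $\kappa_*\le K\le\log\kappa$, so $L\ge2L_*$. Apply Lemma 3 with
$$m=\lceil10^{-8}K\rceil\le2\cdot10^{-8}K,\qquad b=\lceil2K^{-1}\log\kappa\rceil.$$
Then $\Gamma^2\le6m\le2\cdot10^{-7}K$. Also $b+2\le5K^{-1}\log\kappa$, so $V\le9^{(b+2)m}\le\sqrt\kappa\le10^{-9}\kappa$. Proposition 1 gives $N_{\rm Polyak}\ge b^m$. ∎

## D Polylogarithmic Upper Bound

*Proof of Theorem 4(a).* We keep the notation from the proof of Theorem 2. Set $\Lambda=\log_2(2\kappa K)$ and $Q=49K\Lambda^2$. Every outside index satisfies
$$\delta<f_t\le\kappa\Delta_0\le\kappa K\delta,\qquad D_t>r,\qquad h_t>\frac r{2\sqrt\kappa}.\tag{13}$$
For an interval $I$ of indices, let $c_I$ be the point of smallest norm in $\operatorname{conv}\{u_t:t\in I\}$, and let $a(I)=\|c_I\|^2\le1$. Optimality of $c_I$ gives
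$$\langle c_I,u_t\rangle\ge a(I)\quad(t\in I),\qquad a(J)\ge a(I)+\|c_J-c_I\|^2\quad(J\subseteq I).\tag{14}$$
We repeatedly split the outside indices into intervals on which $a$ is larger.

**1. Initial pieces.** By (4) and (13), at most $4\kappa_*\log K\le4K^2$ inside steps precede the last outside index. The outside indices thus form at most $1+4K^2$ runs of consecutive integers.

Cut each run greedily into *pieces*. A piece starting at $j$ contains the indices $t\ge j$ of the run with $\sum_{j\le i<t}h_i\le r/4$. By (3), the outside steps have total length at most $R^2/r=Kr$. Each piece that is not last in its run has total step length above $r/4$. Hence there are at most $1+4K^2+4K\le Q^2$ pieces.

Within a piece $I$ starting at $j$, (3) gives $\langle u_t,w_j-w_*\rangle\ge r/4$. Therefore $a(I)\ge r^2/(16R^2)=1/(16K)$.

**2. Splitting an interval.** Let $I$ be a subinterval of a piece, and write $a=a(I)\ge1/(16K)$. We claim that $I$ splits into at most $Q$ intervals $J$, each of which is a singleton or has $a(J)\ge a+a^2/4$.

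First cut $I$ into *segments*, starting a new segment whenever $f_t$ falls below half its value at the start of the current one. By (13), there are at most $\Lambda$ segments. In a segment starting at $j$ we have $f_j\le2f_t$, so convexity gives
$$\langle u_t,w_j-w_t\rangle\le\frac{f_j-f_t}{\|\nabla f(w_t)\|}\le h_t.\tag{15}$$

Make $j$ a singleton. For the other indices of the segment, $S_t=\sum_{j\le i<t}h_i$ lies in $[r/(2\sqrt\kappa),\,r/4]$. Group these indices greedily, so that a group starting at $k$ contains those $t\ge k$ with $S_t\le(1+a/2)S_k$. Since $\log(1+a/2)\ge a/3$, there are at most $1+24K\log\kappa$ groups. Make the last index of each group a singleton. This produces at most $\Lambda(3+48K\log\kappa)\le Q$ intervals in total.

Let $J$ be a non-empty remainder of a group, with first index $k$. For $t\in J$, the index $t+1$ belongs to the same group. Hence (15) gives
$$\langle u_t,w_j-w_k\rangle\le h_t+\|w_t-w_k\|\le S_{t+1}-S_k\le\tfrac a2S_k.$$
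Thus $\langle c_J,w_j-w_k\rangle\le\frac a2S_k$. On the other hand, (14) gives
$$\langle c_I,w_j-w_k\rangle=\sum_{j\le i<k}h_i\langle c_I,u_i\rangle\ge aS_k.$$
As $\|w_j-w_k\|\le S_k$, we obtain $\|c_I-c_J\|\ge a/2$. The claim follows from (14).

**3. Counting.** Replacing $a\le1$ by $a+a^2/4$ decreases $1/a$ by $1/(4+a)\ge1/5$. A non-singleton that remains after $k$ rounds of splitting thus satisfies $1\le1/a\le16K-k/5$. All intervals are therefore singletons after at most $80K-4$ rounds, and
$$N_{\rm Polyak}\le Q^2\cdot Q^{80K-4}\le Q^{80K}.\qquad∎$$
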